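# A Width-Length Inequality for Real Matrices and the Rate of Convergence of a Best-Edge Reduced Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou [1] estimated the rate of convergence of a reduced gradient method for the program

$$(P)\qquad \min_{x\in R} f(x),\qquad R=\{x\in E^n\mid Ax=b,\ x\ge 0\},\qquad b\in E^m .$$

His estimate requires non-degeneracy and contains a norm of the simplex tableau. A conjecture of Goreinov, Tyrtyshnikov and Zamarashkin says that this norm is at most $n$ for a suitable basis.

In this paper we prove by a fixed point argument that the basic solutions $h$ and the normalized basic dual solutions $z$ of any solvable inhomogeneous real linear system satisfy

$$\min_h\sum_i l_i|h_i|^p\cdot\min_z\sum_i c_i|z_i|^p\le\sum_i l_ic_i\qquad(p\ge1,\ l_i,c_i\ge0).$$

For $p=1$ this is Fulkerson's width-length inequality. For $p=2$ and unit weights it is a limiting case of the conjecture, and it is false over the complex field.

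The same argument shows that at every feasible point of $(P)$, degenerate or not, some basis has a reduced gradient residual at most $n$ times the decrease guaranteed by the best edge step. The factor $n$ is best possible for all $m<n$. If $\nabla f$ is Lipschitz and $f$ is bounded below, the best-edge method therefore has a rate of exact order $n/K$ after $K\ge n$ steps, independently of $A$ and $b$. The edge and the basis are selected by enumeration. We prove the conjecture itself only for matrices formed from fixed rows in general position by repeating one row sufficiently often.

## I Hypotheses and Notations

In $(P)$, $A$ is a real matrix of rank $m<n$ with $m$ rows. Norms are Euclidean or spectral, and a prime denotes transposition. We use two hypotheses.

**(H1)** $R\ne\emptyset$ and $f_*=\inf_R f>-\infty$.

**(H2)** $f$ is differentiable, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ on $R$ for a constant $L>0$.

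A *basis* is a set $I$ of $m$ indices for which the column submatrix $A^I$ is nonsingular. Its complement is $\bar I$, and $T(I)=(A^I)^{-1}A$. For $j\in\bar I$, the *edge* $e(I,j)$ is the solution of $Ae=0$ with $e_j=1$ and with all other components in $\bar I$ equal to zero.

Let $x\in R$ and $g=\nabla f(x)$. The *reduced gradient* $r(I)=g-T(I)'g_I$ is regarded as a vector of $E^n$ that vanishes on $I$. Put

$$\psi_j(\zeta)=\max\Big\{\zeta\xi-\frac L2\xi^2\ \Big|\ \xi\ge -x_j\Big\},\qquad G_I(x)=\sum_{j}\psi_j(-r_j(I)),\qquad G(x)=\min_I G_I(x). \tag{1.1}$$

The function $\psi_j$ is convex and $\psi_j(0)=0$. The maximizer $\xi$ lies between $0$ and $\zeta/L$, so that $\psi_j(\zeta)\ge L\xi^2/2$. Consequently

$$G_I(x)\ge\frac L2\|\tilde x_{\bar I}-x_{\bar I}\|^2,\qquad \tilde x_j=\max\{0,\ x_j-r_j(I)/L\}. \tag{1.2}$$

Here $\tilde x_{\bar I}$ is the trial point used in the stopping test of [1], with $\rho_k=1/L$. If $G_I(x)=0$, then $x$ is a K.-T. point. If no bound interferes, then $G_I(x)=\|r(I)\|^2/(2L)$.

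The decrease guaranteed by the best edge step is

$$\delta(x)=\max\{Q(h)\mid h\text{ is a multiple of an edge},\ x+h\ge0\},\qquad Q(h)=-g'h-\frac L2\|h\|^2. \tag{1.3}$$

Our aim is to compare $G$ with $\delta$. Two earlier approaches bear on this.

The analysis in [1], which builds on [2] and [3], uses $\|E+B\|$, where $E$ is the unit matrix and $B=T^{\bar I}(I)'T^{\bar I}(I)$. Some basis has $\|E+B\|\le 1+m(n-m)$ [4]. The conjecture of [5] replaces this bound by $n$. It has been proved for $\min(m,n-m)\le2$ [6] and for $n\le7$ [7], and its complex analogue is false [8].

Alternatively, ignore the bounds $x\ge0$ and let $\Pi g$ be the projection of $g$ on the null space of $A$. Conformal decomposition [9], used as in [10], gives $\|\Pi g\|^2\le 2L(n-m)\delta$. Volume sampling [11] gives $2LG\le(m+1)\|\Pi g\|^2$. Each estimate is sharp, and together they yield $G\le(m+1)(n-m)\delta$.

We shall prove $G\le n\delta$, with the bounds included.

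## II A Width-Length Inequality

Let $M$ be a real matrix with $n$ columns, and let $v\ne0$ belong to its range. Set

$$X=\{h\mid Mh=v\},\qquad Z=\{M'y\mid v'y=1\}. \tag{2.1}$$

Then $Z$ is exactly the set of $z$ such that $z'h=1$ for all $h\in X$. A point of $X$, or of $Z$, is *basic* if no other point of that set has its support contained in the support of the given point. There are finitely many basic points.

For $\sigma\in\{-1,0,1\}^n$, let $O_\sigma$ be the cone of all $h$ with $\sigma_ih_i\ge0$ for every $i$ and $h_i=0$ whenever $\sigma_i=0$.

**Lemma 1** Suppose that $\bar h\in X$ and $\bar z\in Z$ have the same sign vector $\sigma$. Then $X\cap O_\sigma$ is a polytope whose vertices are basic, and $\bar h$ is a convex combination of all its vertices with positive coefficients. The same holds for $Z\cap O_\sigma$ and $\bar z$.

**Proof** Every $h\in X\cap O_\sigma$ satisfies $\sum|h_i||\bar z_i|=1$ and vanishes wherever $\bar z$ does. Hence the set is bounded.

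If another point $h^1\in X$ has its support in that of $h$, then $h\pm\epsilon(h^1-h)\in X\cap O_\sigma$ for small $\epsilon$, and $h$ is not a vertex.

Finally, $\sigma_i\bar h_i>0$ whenever $\sigma_i\ne0$, so $\bar h$ is a relative interior point. Such a point is a positive convex combination of all vertices. The argument for $Z$ is identical. ∎

The next lemma is the main step. It finds a scale $t_i$ for each variable such that the relevant primal and dual vertices all lie in a unit cube.

**Lemma 2** Let $w_i>0$, and let $\gamma_i$ be positive continuous functions on $E^1\setminus\{0\}$, $i=1,\dots,n$. There exist nonzero numbers $t_i$, and points $\bar h\in X$, $\bar z\in Z$ with the same sign vector $\sigma$, which have the following properties.

(1) All basic points $h\in X\cap O_\sigma$ and $z\in Z\cap O_\sigma$ satisfy
$$0\le h_i/t_i\le1,\qquad 0\le t_iz_i\le1\qquad(i=1,\dots,n).$$

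(2) The inequality
$$\Big(\sum_i\frac{w_i}{\gamma_i(t_i)}\,\frac{h_i}{t_i}\Big)\Big(\sum_i\gamma_i(t_i)\,t_iz_i\Big)\le\sum_{i:\ \sigma_i\ne0}w_i \tag{2.2}$$
holds for $(h,z)=(\bar h,\bar z)$. It also holds for some basic points $h\in X\cap O_\sigma$ and $z\in Z\cap O_\sigma$.

**Proof** Choose $\Theta\ge1$ that bounds the absolute values of all components of all basic points of $X$ and $Z$. Let $D=[\Theta^{-1},\Theta]^n$. For each sign vector $\sigma$, let $D_\sigma$ be the set of $\tau\in D$ such that

$$|h_i|\le\tau_i,\qquad \tau_i|z_i|\le1$$

for all $i$, all basic $h\in X\cap O_\sigma$ and all basic $z\in Z\cap O_\sigma$.

The set $D_\sigma$ is a closed box, and it is not empty. Indeed, for such $h$ and $z$ the numbers $h_iz_i$ are nonnegative and have sum $1$, so $|h_i||z_i|\le1$. We may therefore take for $\tau_i$ the largest of $\Theta^{-1}$ and the numbers $|h_i|$. Note also that

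$$O_\sigma\subset O_{\hat\sigma}\quad\text{implies}\quad D_{\hat\sigma}\subset D_\sigma. \tag{2.3}$$

For $\tau\in D$ define

$$\Phi_\tau(h)=\sum_i\frac{w_i}{\tau_i^2}\left(\frac{\max(h_i,0)^2}{\gamma_i(\tau_i)^2}+\frac{\min(h_i,0)^2}{\gamma_i(-\tau_i)^2}\right).$$

This function of $h$ is continuously differentiable and strongly convex. Its coefficients are continuous in $\tau$ and lie between two positive constants. Its minimizer $\bar h(\tau)$ on $X$ is thus unique and bounded on $D$. A limit of minimizers is a minimizer, so $\bar h(\tau)$ is continuous. Denote its sign vector by $\sigma(\tau)$.

If $\hat\tau$ is close to $\tau$, the nonzero components of $\bar h(\tau)$ keep their signs. Hence $O_{\sigma(\tau)}\subset O_{\sigma(\hat\tau)}$, and (2.3) gives $D_{\sigma(\hat\tau)}\subset D_{\sigma(\tau)}$. The map $\tau\mapsto D_{\sigma(\tau)}$ therefore has a closed graph, and its values are nonempty convex subsets of the compact convex set $D$. By Kakutani's theorem [12], every such map has a fixed point $\tau\in D_{\sigma(\tau)}$.

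Fix this $\tau$, and write $\bar h=\bar h(\tau)$ and $\sigma=\sigma(\tau)$. Put $t_i=-\tau_i$ if $\sigma_i=-1$, and $t_i=\tau_i$ otherwise. Then (1) holds.

Since $0\notin X$, the number $\varphi=\Phi_\tau(\bar h)$ is positive. Define

$$\bar z=\frac{\nabla\Phi_\tau(\bar h)}{2\varphi},\qquad\text{that is,}\qquad \bar z_i=\frac{w_i\bar h_i}{\varphi\,t_i^2\gamma_i(t_i)^2}.$$

By optimality $\bar z$ is orthogonal to $X-X$, and $\bar z'\bar h=1$. Thus $\bar z\in Z$, and its sign vector is $\sigma$.

Let $S$ be the first factor in (2.2) at $\bar h$. The second factor at $\bar z$ equals $S/\varphi$. The Cauchy inequality gives

$$S^2\le\Big(\sum_{\sigma_i\ne0}w_i\Big)\sum_i\frac{w_i\bar h_i^2}{t_i^2\gamma_i(t_i)^2}=\varphi\sum_{\sigma_i\ne0}w_i .$$

This is (2.2) for $(\bar h,\bar z)$. Each factor is a nonnegative linear function on its polytope. By Lemma 1, each polytope has a basic vertex at which the corresponding factor is no larger. ∎

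The use of a least-energy solution and the Cauchy inequality goes back to Duffin's treatment of networks [13]. The new ingredient is the fixed point, which makes the energy consistent with the sizes of the vertices that it produces.

**Theorem 1** Let $p\ge1$ and $l_i,c_i\ge0$. Then

$$\min_{h\in X\text{ basic}}\ \sum_i l_i|h_i|^p\ \cdot\min_{z\in Z\text{ basic}}\ \sum_i c_i|z_i|^p\ \le\ \sum_i l_ic_i. \tag{2.4}$$

In particular, there are basic points with $\|h\|\,\|z\|\le\sqrt n$.

**Proof** Both sides are continuous in the weights, so we may assume that all weights are positive. Apply Lemma 2 with $w_i=l_ic_i$ and $\gamma_i(t)=c_i|t|^{-p}$, and take the basic points given by part (2). Since $\theta^p\le\theta$ on $[0,1]$, part (1) gives

$$l_i|h_i|^p\le l_i|t_i|^p\,\frac{h_i}{t_i}=\frac{w_i}{\gamma_i(t_i)}\frac{h_i}{t_i},\qquad c_i|z_i|^p\le\gamma_i(t_i)\,t_iz_i .$$

Summing and using (2.2), we obtain (2.4). ∎

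If $X$ is the set of unit flows between two nodes of a network, its basic points are the paths, and those of $Z$ are the minimal cuts. All components are then $0$ or $\pm1$, and (2.4) is the classical width-length inequality [13], [14]. Fulkerson [15] extended it to real matrices for $p=1$.

The real field is essential. Let $\omega=e^{2\pi i/3}$, and consider the complex affine sets

$$X=\tfrac13(1,1,1)+\mathbb C\,(1,\omega,\omega^2),\qquad Z=(1,1,1)+\mathbb C\,(1,\omega,\omega^2).$$

They are related as in (2.1). Their basic points have $\|h\|^2=2/3$ and $\|z\|^2=6$, and the product $4$ exceeds $n=3$.

Theorem 1 has a second form, in which no dimension appears.

**Theorem 2** Let $p\ge1$ and $l_i>0$. Suppose that $\sum l_i|h_i|^p\ge1$ for every basic $h\in X$. Then there is a probability distribution on the basic points $z\in Z$ under which the mean of $|z_i|^p$ is at most $l_i$ for every $i$.

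**Proof** Let $\pi$ be a probability vector on $\{1,\dots,n\}$. Theorem 1 with $c_i=\pi_i/l_i$ gives a basic $z$ with $\sum\pi_i|z_i|^p/l_i\le1$. Apply the minimax theorem to the finite matrix with entries $|z_i|^p/l_i$. ∎

For example, consider an inconsistent real system $a_i'y=\beta_i$, $i=1,\dots,n$, of rank $d$ in $d$ unknowns. Suppose that any $d+1$ equations can be fitted with sum of squared residuals at most $\epsilon^2$. Take $X=\{h\mid\sum h_ia_i=0,\ \beta'h=1\}$, so that $Z$ is the set of residual vectors. A basic $h$ has at most $d+1$ nonzero components, and fitting the corresponding equations gives $1=h'z\le\epsilon\|h\|$. By Theorem 2, one can choose $d$ independent equations at random and solve them exactly, so that the mean squared residual of *each* of the $n$ equations is at most $\epsilon^2$.

## III Algorithm

The following method moves along one edge at a time, as does Zangwill's convex simplex method [16].

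**Algorithm** Choose $x^1\in R$ and set $k=1$.

(1) Find a basis $I_k$ with $G_{I_k}(x^k)=G(x^k)$. Stop if this number is zero.

(2) Find $h^k$ attaining the maximum in (1.3) at $x^k$.

(3) Put $x^{k+1}=x^k+h^k$, increase $k$ by one, and return to (1).

The edge in (2) need not belong to $I_k$. Both selections can be made by finite enumeration. We do not know a procedure, polynomial in both $m$ and $n$, that finds a basis and an edge satisfying the estimate below.

**Lemma 3** Let $x\in R$, $Ah=0$ and $x+h\ge0$. Then $Q(h)\le G(x)$. Under (H2), also $Q(h)\le f(x)-f(x+h)$.

**Proof** For every basis, $g'h=r(I)'h$. Hence

$$Q(h)=\sum_j\Big(-r_j(I)h_j-\frac L2h_j^2\Big)\le G_I(x).$$

The second assertion follows by integrating (H2) along the segment from $x$ to $x+h$. ∎

If $g$ is not in the row space of $A$, we apply Section II to

$$X=\{h\mid Ah=0,\ -g'h=1\},\qquad Z=\{A'y-g\mid y\in E^m\}. \tag{3.1}$$

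These sets have the form (2.1), where $M$ is $A$ with the row $-g'$ appended.

**Lemma 4** In (3.1), every basic $h\in X$ is a multiple of an edge, and every basic $z\in Z$ equals $-r(I)$ for some basis $I$.

**Proof** Let $Au=0$, with the support of $u$ contained in that of $h$. The point $h+u+(g'u)h$ belongs to $X$, so it equals $h$. Thus $u$ is a multiple of $h$, and the columns of $A$ on the support of $h$ form a minimal dependent set. Remove one index $j$ from this set and extend the rest to a basis $I$. Then $h=h_j\,e(I,j)$.

If the columns on which $z$ vanishes had rank less than $m$, some nonzero vector $A'y$ would vanish there too. Adding it to $z$ would contradict the definition of a basic point. Hence $z$ vanishes on a basis $I$, and this determines $z=-r(I)$. ∎

The next lemma accounts for the bounds without any loss in the constant.

**Lemma 5** Suppose that all $x_i$ are positive. Let $-g'h=1$, and let $t_i\ne0$ be such that $\theta_i=h_i/t_i\in[0,1]$. Put

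$$\gamma_i=\psi_i(1/t_i),\qquad \Delta=\Big(\sum_i\theta_i/\gamma_i\Big)^{-1}.$$

Then there is $\lambda>0$ with $x+\lambda h\ge0$ and $Q(\lambda h)\ge\Delta$.

**Proof** Let $\xi_i$ be the maximizer that defines $\psi_i(1/t_i)$. It is nonzero, lies between $0$ and $1/(Lt_i)$, and satisfies $\xi_i\ge-x_i$. Therefore

$$\gamma_i=\frac{\xi_i}{t_i}-\frac L2\xi_i^2,\qquad 0<L\xi_i^2\le\frac{\xi_i}{t_i}.$$

It follows that $\gamma_i>0$, and that $u_i=\xi_i/(t_i\gamma_i)$ satisfies

$$1<u_i\le2,\qquad \frac L2\xi_i^2=\gamma_i(u_i-1).$$

The numbers $s_i=\Delta\theta_i/\gamma_i$ are nonnegative and have sum $1$. Set

$$\nu=\min\Big\{2,\ \min_{s_i>0}\frac{u_i}{s_i}\Big\},\qquad \lambda=\nu\Delta .$$

Then $\lambda h_i=(\nu s_i/u_i)\,\xi_i$, and the coefficient of $\xi_i$ lies in $[0,1]$. Hence $x+\lambda h\ge0$. Since $s_i\gamma_i=\Delta\theta_i\le\Delta$, we have

$$\frac{Q(\lambda h)}{\Delta}=\nu-\frac{\nu^2}{\Delta}\sum_i s_i^2\gamma_i\frac{u_i-1}{u_i^2}\ \ge\ \nu-\nu^2\sum_i s_i\frac{u_i-1}{u_i^2}. \tag{3.2}$$

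We always have $(u_i-1)/u_i^2\le1/4$. If $\nu=2$, the right side of (3.2) is thus at least $1$.

Otherwise $s_j=u_j/\nu$ for some $j$, and $u_j\le\nu<2$. We keep the term with index $j$ and use the bound $1/4$ in the others. The right side of (3.2) is then at least

$$\nu-\frac{\nu(u_j-1)}{u_j}-\frac{\nu(\nu-u_j)}4=1+(\nu-u_j)\Big(\frac1{u_j}-\frac\nu4\Big)\ge1,$$

because $u_j\nu\le4$. ∎

**Theorem 3** For every $x\in R$, every $g\in E^n$ and every $L>0$, the quantities (1.1) and (1.3) satisfy

$$\delta(x)\le G(x)\le n\,\delta(x). \tag{3.3}$$

**Proof** The first inequality follows from Lemma 3. If $g$ is in the row space of $A$, all reduced gradients vanish and the second is trivial. Assume that it is not, and suppose first that all $x_i$ are positive.

Apply Lemma 2 to (3.1), with $w_i=1$ and $\gamma_i(t)=\psi_i(1/t)$. Let $h$ and $z$ be the basic points of part (2), and define $\Delta$ as in Lemma 5. The first factor in (2.2) is $1/\Delta$. By Lemma 4, $z=-r(I)$ for some basis. As $\psi_i$ is convex, $\psi_i(0)=0$ and $0\le t_iz_i\le1$, we obtain

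$$G_I(x)=\sum_i\psi_i(z_i)\le\sum_i t_iz_i\,\psi_i(1/t_i)\le n\Delta .$$

Lemmas 4 and 5 give $\Delta\le\delta(x)$, which proves (3.3) in this case.

For general $x\ge0$, hold $g$ fixed and replace each $x_i$ by $x_i+\eta$ with $\eta>0$. This is permitted because $b$ does not occur in (1.1) or (1.3). Each $G_I$ is continuous in $\eta$. On each of the finitely many edges, (1.3) maximizes a strictly concave quadratic over an interval whose finite endpoints are continuous in $\eta$. Thus $\delta$ is continuous in $\eta$ as well, and we let $\eta\to0$. ∎

## IV Rate of Convergence

**Theorem 4** Assume (H1) and (H2). The algorithm either stops at a K.-T. point or generates an infinite sequence whose cluster points are all K.-T. points. Moreover, the following estimates hold as long as the iterates are defined.

(1) For every $K\ge1$,
$$\sum_{k=1}^K G(x^k)\le n\,\big(f(x^1)-f_*\big). \tag{4.1}$$
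In particular,
$$\min_{k\le K}\|\tilde x^k_{\bar I_k}-x^k_{\bar I_k}\|^2\le\frac{2n\,(f(x^1)-f_*)}{LK}.$$

(2) If $f$ is also strongly convex on $R$ with modulus $\mu$, $0<\mu\le L$, then
$$G(x^k)\le n\Big(1-\frac{\mu}{nL}\Big)^{k-1}\big(f(x^1)-f_*\big).$$

**Proof** By Lemma 3 and Theorem 3, each step satisfies

$$G(x^k)\le n\,\big(f(x^k)-f(x^{k+1})\big). \tag{4.2}$$

Summation gives (4.1), and (1.2) gives the rest of (1). If the sequence is infinite, then $G(x^k)\to0$. Since $G$ is continuous, it vanishes at every cluster point.

Under strong convexity there is a minimizer $x^*$. The step $h=(\mu/L)(x^*-x^k)$ is feasible, so Lemma 3 gives

$$G(x^k)\ge Q(h)=\frac\mu L\Big(-\nabla f(x^k)'(x^*-x^k)-\frac\mu2\|x^*-x^k\|^2\Big)\ge\frac\mu L\big(f(x^k)-f_*\big).$$

By (4.2), each step multiplies $f(x^k)-f_*$ by at most $1-\mu/(nL)$. Also by (4.2), $G(x^k)\le n(f(x^k)-f_*)$. This proves (2). ∎

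Estimates of the function values for edge methods are already available through conformal decomposition [10]. What Theorem 4 adds is the estimate, with the factor $n$, for the reduced gradient of an actual basis. This factor has the correct order.

**Theorem 5** For all $1\le m<n$ and $K\ge1$ there is a convex problem $(P)$ satisfying (H1) and (H2), and a starting point, such that

$$G(x^k)=n\,\delta(x^k)=\frac{n\,(f(x^1)-f_*)}{2K+n-m}\qquad(k=1,\dots,K).$$

Thus the factor $n$ in (3.3) cannot be lowered. For $K\ge n-m$, the bound on $\min_{k\le K}G(x^k)$ given by (4.1) is sharp within a factor $3$.

**Proof** Take the constraints $x_1=\dots=x_{m+1}$, and let $x^1=(1,\dots,1)'$. Put $a_i=(m+1)^{-1/2}$ for $i\le m+1$ and $a_i=1$ otherwise, so that $\|a\|^2=n-m$.

Let $f(x)=\phi(a'(x-x^1))$, where $\phi$ is the following continuously differentiable function. It equals $-s$ for $s\le K/L$, continues with second derivative $L/(n-m)$ until its slope is zero, and is constant afterwards. Then $f$ is convex, (H2) holds, and

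$$f(x^1)-f_*=\frac{2K+n-m}{2L}.$$

The edges are the sum of the first $m+1$ unit vectors, and the remaining unit vectors. Each has inner product $1$ with $a$ after normalization. At a point where $g=-a$, we therefore have $\delta=1/(2L)$, and the step increases $a'x$ by $1/L$. Hence $g=-a$ at $x^1,\dots,x^K$.

Every basis consists of $m$ of the first $m+1$ indices. Its reduced gradient has one component $-\sqrt{m+1}$ and $n-m-1$ components $-1$. No bound interferes, so $G=n/(2L)$. ∎

## V The Norm of $E+B$

We finish by making precise the relation with the conjecture of [5]. For a real $n\times d$ matrix $U$ of rank $d$, put

$$\kappa(U)=\min_S\|UU_S^{-1}\|^2,$$

where $U_S$ runs over the nonsingular submatrices of $d$ rows. If the columns of $U$ span the null space of $A$ and $S=\bar I$, then $\|UU_S^{-1}\|^2=\|E+B\|$. The conjecture states that $\kappa(U)\le n$.

Fix vectors $u_1,\dots,u_N$ spanning $E^d$, and a vector $u_0\ne0$. Let $V$ have the rows $u_1',\dots,u_N'$. Let $U(q,s)$ be obtained from $V$ by appending $q$ copies of the row $\sqrt s\,u_0'$, so that $n=N+q$.

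**Theorem 6** (1) As $q\to\infty$,
$$\sup_{s>0}\kappa(U(q,s))\le n+O(1/n),$$
where the implied constant depends on $u_0,\dots,u_N$.

(2) Suppose that $N>d\ge2$ and that any $d$ of the vectors $u_0,\dots,u_N$ are independent. Then there is $q_0$, depending on these vectors, such that $\kappa(U(q,s))<n$ for all $q\ge q_0$ and all $s>0$.

**Proof** Take $X=\{h\mid V'h=u_0\}$ and $Z=\{Vy\mid u_0'y=1\}$. Let $h$ and $z=Vy^0$ be shortest basic points, and put $\alpha=\|h\|^2$, $\beta=\|z\|^2$. Theorem 1 gives $\alpha\beta\le N$.

The rows of $V$ on the support of $h$ are independent. Extend them to a set $S_1$ of $d$ independent rows. Since $z$ is basic, it vanishes on a set $S_2$ of $d-1$ rows that are independent together with $u_0'$. Choose $C>0$ so that

$$\|Vy\|^2\le C\|V_{S_1}y\|^2\ \text{ for all }y,\qquad \|Vy\|^2\le C\|V_{S_2}y\|^2\ \text{ whenever }u_0'y=0 .$$

Let $q>C$, $\theta=C/q$ and $U=U(q,s)$.

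Suppose that $s\alpha\le1-\theta$. We have $(u_0'y)^2=(h'Vy)^2\le\alpha\|V_{S_1}y\|^2$, and hence

$$\|Uy\|^2\le(C+qs\alpha)\|V_{S_1}y\|^2\le q\|V_{S_1}y\|^2 .$$

In this case $\kappa(U)\le q$.

Suppose instead that $s\alpha>1-\theta$. Write $y=\eta y^0+y^1$ with $\eta=u_0'y$. Then $u_0'y^1=0$ and $V_{S_2}y^1=V_{S_2}y$, so

$$\|Vy\|^2\le\frac{\beta\eta^2}{1-\theta}+\frac{\|Vy^1\|^2}{\theta}\le\frac{\alpha\beta}{(1-\theta)^2}\,s\eta^2+q\|V_{S_2}y\|^2 .$$

Now $\|Uy\|^2=\|Vy\|^2+qs\eta^2$, and we select $S_2$ together with one appended row. In both cases we obtain

$$\kappa(U(q,s))\le q+\frac{\alpha\beta}{(1-C/q)^2}. \tag{5.1}$$

This proves (1).

For (2), it suffices by (5.1) to exclude $\alpha\beta=N$. Suppose that equality holds, and apply Lemma 2 with $w_i=1$ and $\gamma_i(t)=t^{-2}$. All vertices $h$ of $X\cap O_\sigma$ and $z$ of $Z\cap O_\sigma$ satisfy

$$\alpha\le\|h\|^2\le\sum t_ih_i,\qquad \beta\le\|z\|^2\le\sum z_i/t_i .$$

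Average these inequalities with the positive coefficients of Lemma 1, and compare with (2.2). Since $\alpha\beta=N$, every $\sigma_i$ is nonzero and all the inequalities are equalities. Thus $X\cap O_\sigma$ has dimension $N-d\ge1$, and each of its vertices has $h_i\in\{0,t_i\}$ for all $i$.

By general position, each vertex has exactly $d$ nonzero components. The supports of two adjacent vertices are different, and their union has at most $d+1$ elements. The difference of these vertices therefore has exactly two nonzero components, and it lies in the null space of $V'$. Two of the $u_i$ are then dependent, contrary to the hypothesis. ∎

Conversely, the conjecture for the matrices $U(q,s)$ implies $\alpha\beta\le N$. To see this, let $s<\beta/N$ and suppose that $\|UU_S^{-1}\|^2\le n$.

If $S$ contained an appended row, we could take $y$ with $u_0'y=1$ that annihilates the other rows of $S$. Then $Vy$ would be basic, and $\beta+qs\le\|Uy\|^2\le ns$, contrary to $s<\beta/N$.

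Hence $S$ consists of rows of $V$. Let $h$ be the basic point of $X$ supported in $S$. Choosing $y$ with $V_Sy=h_S$ gives $qs\alpha\le qs\|h\|^2\le n$. Letting $q\to\infty$ and then $s\to\beta/N$, we get $\alpha\beta\le N$.

So Theorem 1 with $p=2$ and unit weights is exactly the limiting case of the conjecture in which one row is repeated indefinitely. The conjecture for arbitrary real matrices is not settled here.
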